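# The Three Convergence Rates of Parrilo's Bounds for Multi-Standard Quadratic Optimization Problems

Claude

*Autonomous unpublished manuscript*

---

**Abstract**

Bomze and Schachinger reformulated the maximization of a quadratic form over a product of simplices (a multi-StQP) as a copositive program. Replacing the copositive cone by Parrilo's cone of level $r$ gives a semidefinite upper bound. We prove that for every fixed instance, however degenerate, the error of this bound behaves in exactly one of three ways: it vanishes at a finite level, it stays between two geometric sequences, or it has exact order $r^{-4}$. Two conditions on level-zero certificates decide which case occurs. For a single simplex this characterizes the union of Parrilo's cones. Convergence is finite for all objectives if and only if the feasible set has dimension at most four.

# 1 Introduction

Quadratic problems over products of simplices include standard quadratic problems (StQPs), box-constrained problems and relaxation labelling. Bomze and Schachinger [5] gave an exact copositive reformulation of this class. They proposed to derive rigid bounds from it by approximating the copositive cone, and asked how it compares with Burer's reformulation [6]. The standard semidefinite approximations are those of Parrilo [18], see also [4].

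Here we determine, for every instance, whether the resulting bounds reach the optimal value, and how fast they converge if they do not. The answer is the same for both reformulations. All constants below may depend on the instance, and we give no estimate for the level at which finite convergence occurs.

Let $\Delta_i\subset\mathbb R^{n_i}$, $1\le i\le m$, be standard simplices, let $\Lambda=\Delta_1\times\dots\times\Delta_m\subset\mathbb R^M$, and let $Q$ be a symmetric $M\times M$ matrix. The *multi-StQP* is

$$v^*=\max\{z^\top Qz: z\in\Lambda\}. \tag{1}$$

Write $s_i(z)$ for the sum of the coordinates in block $i$, and define $H$ by $Hz=(s_1,\dots,s_m)^\top$. The affine hull of $\Lambda$ is $\mathbb A=\{z:s_1=\dots=s_m=1\}$, of dimension $M-m$. Let $R$ be the ring of real polynomial functions on $\mathbb A$, and put

$$q=v^*-z^\top Qz\in R,\qquad Z=\{z\in\Lambda:q(z)=0\}.$$

Thus $q\ge0$ on $\Lambda$, and $Z$ is the set of global solutions.

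For $p\in\mathbb A$ let $A(p)=\{k:p_k=0\}$. Every block of $p$ has a nonzero coordinate, so the differentials $dz_k$, $k\in A(p)$, are linearly independent on $\mathbb A$. At $p\in Z$ the KKT conditions therefore hold with unique multipliers:

$$dq(p)=\sum_{k\in A(p)}\lambda_k(p)\,dz_k,\qquad \lambda_k(p)\ge0. \tag{2}$$

Put $U(p)=\{k:\lambda_k(p)>0\}$ and $\mathcal U=\{U(p):p\in Z\}$. For an index set $U$ let

$$\mathbb A_U=\{z\in\mathbb A:z_k=0\text{ for all }k\in U\},\qquad \Lambda_U=\Lambda\cap\mathbb A_U .$$

In game-theoretic language, $\Lambda_{U(p)}$ is the face of best replies to $p$. Finally, for $U\in\mathcal U$ let

$$Z_U=\{p\in Z:U(p)=U\},\qquad V_U=\operatorname{aff}Z_U\subseteq\mathbb A_U .$$

Since $dq$ is affine, (2) gives

$$dq(p)\in\operatorname{span}\{dz_k:k\in U\}\quad\text{and hence}\quad q(p)=0\qquad\text{for all }p\in V_U. \tag{3}$$

The coefficients in (3) are affine in $p$, so $Z_U$ is convex. On its relative interior, $A(p)$ is a fixed set $A_U\supseteq U$. Moreover, $A_U\subseteq A(p)$ for all $p\in V_U$.

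# 2 Parrilo's bounds for multi-StQPs

### 2.1 Reduction to polynomial certificates

Parrilo's cone $\mathcal K^r$ consists of the symmetric matrices $Y$ for which $(\sum_k y_k^2)^r\sum_{k,l}Y_{kl}y_k^2y_l^2$ is a sum of squares. Inserting it into the copositive program of [5] gives the non-increasing bounds

$$v_r=\inf\Big\{\sum_{i,j}X_{ij}:\ H^\top XH-Q\in\mathcal K^r,\ X=X^\top\Big\}\ \ge\ v^*. \tag{4}$$

Here $v_0$ is the doubly non-negative bound.

For $\alpha\subseteq\{1,\dots,M\}$ write $z^\alpha=\prod_{k\in\alpha}z_k$. Let $T_r\subset R$ consist of all sums of terms $z^\alpha h^2$ with $|\alpha|+2\deg h\le r$. Then $T_rT_{r'}\subseteq T_{r+r'}$. Put

$$T=\bigcup_rT_r,\qquad \varepsilon_r=\inf\{\varepsilon:q+\varepsilon\in T_r\}.$$

**Theorem 2.1** *We have $v_r-v^*=\varepsilon_{r+2}$ for all $r\ge0$. Inserting Parrilo's cone of level $r$ into the dual of Burer's reformulation gives the same bound.*

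**Proof.** Let $S=(s_1+\dots+s_m)/m$. Averaging over sign changes of $y$ shows that $Y\in\mathcal K^r$ if and only if $S^r z^\top Yz$ is a sum of forms $z^\alpha h^2$ of degree $r+2$. Restriction to $\mathbb A$ yields $v_r-v^*\ge\varepsilon_{r+2}$.

Conversely, let $\lambda-z^\top Qz\in T_{r+2}$ and $\eta>0$. Homogenize this representation with $S$, obtaining a sum $\sigma$ of forms $z^\alpha h^2$ of degree $r+2$. The form

$$S^r\big((\lambda+\eta)s_1^2-z^\top Qz\big)-\sigma-\eta S^{r+2}$$

vanishes on $\mathbb A$. So it equals $\sum_{\mu}\mu\sum_i(s_i-s_1)\ell_{i\mu}$, where $\mu$ runs over the monomials of degree $r$ and the $\ell_{i\mu}$ are linear. Write $S^r=\sum_\mu c_\mu\mu$ with $c_\mu>0$, and $W=\sum_i(s_i-s_1)^2$. Then

$$S^r\big((\lambda+\eta)s_1^2+CW-z^\top Qz\big)=\sigma+\sum_\mu\mu\Big[c_\mu(\eta S^2+CW)+\sum_i(s_i-s_1)\ell_{i\mu}\Big].$$

The form $S^2-\|z\|^2/m^2$ has non-negative coefficients. Hence for large $C$ each bracket is a positive definite form plus a form with non-negative coefficients. Thus $v_r\le\lambda+\eta$.

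Burer's dual has an additional coordinate $z_0$, fixed at one, and admits linear combinations of $z_0^2$, $z_0s_i$ and $s_i^2$. The same proof applies with $z_0$ in the role of $s_1$ and $S=(z_0+\sum_i s_i)/(m+1)$. □

### 2.2 The three cases

A *$U$-certificate* for a quadratic polynomial $f$ is an identity

$$f=\sum_i g_i^2+\sum_{k<l,\ k,l\notin U}N_{kl}z_kz_l\quad\text{on }\mathbb A_U,\qquad g_i\text{ affine},\ N_{kl}\ge0. \tag{5}$$

Our first condition is local:

> **(L)** *For every $U\in\mathcal U$, the polynomial $q$ has a $U$-certificate.*

All terms in (5) lie between $0$ and $f$ on $\Lambda_U$, so the polynomials having a $U$-certificate form a closed cone. By Theorem 2.1, condition (L) thus says that *the doubly non-negative bound is exact on the face of best replies to each global solution.*

Assume (L). We record the terms that can be used in a certificate for $q$:

$$\begin{aligned}
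G_U&=\{g\in R\text{ affine}:\ q-\eta g^2\text{ has a $U$-certificate for some }\eta>0\},\\
E_U&=\{\{k,l\},\ k\ne l:\ q-\eta z_kz_l\text{ has a $U$-certificate for some }\eta>0\}.
\end{aligned}$$

By the parallelogram identity, $G_U$ is a linear space. It contains $z_k$ for $k\in U$, and $E_U$ contains all pairs meeting $U$. All these functions $g$ and $z_kz_l$ vanish on $Z_U$, hence on $V_U$.

For a nonempty family $\mathcal F\subseteq\mathcal U$ let $U_{\mathcal F}$, $G_{\mathcal F}$, $E_{\mathcal F}$ be the intersections of the sets $U$, $G_U$, $E_U$ over $U\in\mathcal F$. Put

$$L_{\mathcal F}=\operatorname{span}\big\{\,g^2,\ z_kz_l,\ z_j\ell\ :\ g\in G_{\mathcal F},\ \{k,l\}\in E_{\mathcal F},\ j\in U_{\mathcal F},\ \ell\text{ affine}\,\big\}.$$

Our second condition concerns the compatibility of the certificates:

> **(C)** *We have $q\in L_{\mathcal F}$ for every nonempty $\mathcal F\subseteq\mathcal U$ with $\bigcap_{U\in\mathcal F}V_U\ne\emptyset$.*

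The intersection in (C) may lie entirely outside $\Lambda$. Lemma 5.1 shows that only such intersections matter.

**Theorem 2.2** *Consider any multi-StQP (1).*

*(a) If (L) and (C) hold, then $q\in T$, and $v_r=v^*$ for all large $r$.*

*(b) If (L) holds and (C) fails, there are $0<\theta_1\le\theta_2<1$ with $\theta_1^r\le v_r-v^*\le\theta_2^r$ for all large $r$.*

*(c) If (L) fails, there are $c,C>0$ with $c\,r^{-4}\le v_r-v^*\le C\,r^{-4}$ for all $r\ge1$.*

Section 3 proves (c), and Section 4 proves (a) and (b). Section 5 shows that all three cases occur.

**Remark 2.1** *The closest earlier results on finite convergence concern $m=1$. Laurent and Vargas [14] found copositive matrices of order six outside all cones $\mathcal K^r$. Building on [13, 15], Schweighofer and Vargas [21] proved finite convergence for order five and for Motzkin–Straus problems. Exactness of $v_0$ is studied in [11]. For general polynomial problems, Nie [17] obtains finite convergence from strict complementarity and second-order sufficiency, and local-global principles go back to Scheiderer [19].*

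*The established worst-case rate on spheres, boxes and simplices is $O(r^{-2})$ [9, 12, 22]. Bach and Rudi [1] prove faster convergence for trigonometric polynomials under a non-degeneracy assumption. Lower bounds for other semialgebraic descriptions appear in [2, 23].*

# 3 Convergence of order $r^{-4}$

### 3.1 The upper bound

We use the decomposition of Fefferman and Phong [10] in the refined form due to Lerner and Morimoto [16]:

> *A non-negative function on $\mathbb R^d$ with bounded fourth derivatives is a finite sum of squares of $C^{1,1}$ functions $b$ for which $b''$, $(b'b'')'$ and $(bb'')''$ belong to $L^\infty$.*

The products stand for all products of partial derivatives of the indicated orders.

**Theorem 3.1** *For every multi-StQP, $\varepsilon_r=O(r^{-4})$.*

**Proof.** For $z=(x^1,\dots,x^m)$ put $F(z)=q(x^1/s_1,\dots,x^m/s_m)\prod_i s_i^2$. This polynomial is non-negative on $\mathbb R^M_+$ and equals $q$ on $\mathbb A$. Substituting $z_k=(1+\cos\vartheta_k)/2$ gives a non-negative trigonometric polynomial $\varphi(\vartheta)$. Trigonometric degrees will be counted in each variable separately, so $\varphi$ has degree at most two.

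*Step 1: an approximate sum of squares.* Split $\varphi$ by a smooth partition of unity on the torus into pieces supported in small balls, and apply the quoted theorem to each piece. We obtain $\varphi=\sum_jb_j^2$ with finitely many periodic functions having the stated regularity.

Let $K$ be a real Schwartz function whose Fourier transform is supported in $[-1,1]^M$ and equals one near the origin. Then $\int K=1$, and all moments of $K$ of positive order vanish. For $b=b_j$, the function

$$b^{[r]}(\vartheta)=\int K(t)\,b(\vartheta+t/r)\,dt$$

is a trigonometric polynomial of degree at most $r$. Taylor's formula gives

$$b^{[r]}(\vartheta)-b(\vartheta)=r^{-2}\int K(t)\int_0^1(1-\tau)\;t^\top b''(\vartheta+\tau t/r)\,t\;d\tau\,dt. \tag{6}$$

In particular, $b^{[r]}-b=O(r^{-2})$. Expanding $b(\vartheta)$ around $\vartheta+u$, we get for almost all $u$

$$b(\vartheta)\,b''(\vartheta+u)=(bb'')(\vartheta+u)-\sum_ku_k\,(\partial_kb\cdot b'')(\vartheta+u)+O(|u|^2).$$

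Now $bb''$ has a $C^{1,1}$ representative and $\partial_kb\cdot b''$ has a Lipschitz representative. So the right-hand side is an affine function of $u$ plus $O(|u|^2)$, uniformly in $\vartheta$.

Multiply (6) by $b(\vartheta)$. The affine part contributes nothing, because the second and third moments of $K$ vanish. Hence $b\,(b^{[r]}-b)=O(r^{-4})$, and therefore $(b^{[r]})^2-b^2=O(r^{-4})$. Thus

$$\varphi=\sum_j\big(b_j^{[r]}\big)^2+\rho,\qquad \deg\rho\le2r,\qquad\|\rho\|_\infty=O(r^{-4}).$$

*Step 2: absorbing the remainder.* In one variable, convolution with the normalized square of the Dirichlet kernel of degree $4r$ has multiplier $1-|k|/(8r+1)$. On polynomials of degree at most $2r$, it equals

$$I-\tfrac{2r}{8r+1}(I-\Phi),$$

where $\Phi$ is the Fejér operator with multiplier $1-|k|/(2r)$. As $\Phi$ is a contraction in the supremum norm, this operator has an inverse of norm at most $2$.

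Applying this in each variable, we write $\rho=D^2*\tilde\rho$. Here $D$ has degree $4r$, $D^2*1=1$, and $\|\tilde\rho\|_\infty\le\eta:=2^M\|\rho\|_\infty$. Then $\rho+\eta=D^2*(\tilde\rho+\eta)$ is a non-negative mixture of squares of degree-$4r$ polynomials. It has a positive semidefinite Gram matrix, so it is a finite sum of such squares. Hence so is $\varphi+\eta$.

*Step 3: return to $\Lambda$.* Average this identity over the sign changes of $\vartheta$, and use $\sin^2\vartheta_k=4z_k(1-z_k)$. This expresses $F+\eta$ as a sum of terms $h(z)^2\prod_{k\in\alpha}z_k(1-z_k)$ of total degree at most $8Mr$. On $\mathbb A$, the factor $1-z_k$ is the sum of the other coordinates in its block. Hence $q+\eta\in T_{8Mr}$ with $\eta=O(r^{-4})$. Monotonicity of $\varepsilon_r$ finishes the proof. □

### 3.2 The lower bound

**Theorem 3.2** *If $\liminf_r r^4\varepsilon_r=0$, then (L) holds.*

**Proof.** Fix $p\in Z$, and put $U=U(p)$ and $D=A(p)\setminus U$. We work on $\mathbb A_U$, whose dimension $d$ we may assume positive. In each block omit one index with $p_k>0$. The remaining functions $\xi_k=z_k-p_k$, $k\notin U$, are coordinates on $\mathbb A_U$. By (2), $q$ is a homogeneous quadratic form in $\xi$. Some cube $[0,a]^d$ lies in $\Lambda_U$.

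Along a subsequence we have $q+\varepsilon\in T_r$ with $r^4\varepsilon\to0$. Grouping the terms $z^\alpha h^2$ according to $\beta=\alpha\cap D$ gives

$$q+\varepsilon=\sum_{\beta\subseteq D}\xi^\beta\omega_\beta(\xi).$$

The polynomials $\omega_\beta$ are non-negative on $\Lambda_U$, and also on a full real neighbourhood of $0$ independent of $r$. With $t=\sum_k\xi_k/(da)\in[0,1]$, we have on the cube

$$0\le\xi^\beta\omega_\beta\le q+\varepsilon\le C(t+r^{-2})^2 .$$

Define a polynomial $\psi_r$ of degree $2r-2$ by

$$\psi_r(\sin^2\vartheta)=\Big(\frac{\sin r\vartheta}{r\sin\vartheta}\Big)^4 .$$

Then $0\le\psi_r(t)\le\min\{1,(r^2t)^{-2}\}$ on $[0,1]$. So $r^4\psi_r(t)\,\xi^\beta\omega_\beta$ has degree at most $3r$ and is uniformly bounded on the cube.

By Bernstein's inequality, a polynomial of degree $N$ bounded by one on $[0,a]$ is bounded by $\exp(C_aN\sqrt{|\zeta|})$ at $\zeta\in\mathbb C$. Applied in each coordinate, this shows that our products stay uniformly bounded on the complex polydisc of radius $r^{-2}$. Further, $\psi_r(t/r^2)\to(\sin\sqrt t/\sqrt t)^4$ locally uniformly in $\mathbb C$, and the limit is nonzero near $0$. Put

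$$\Omega_\beta(\xi)=r^{4-2|\beta|}\,\omega_\beta(\xi/r^2).$$

It follows that $\xi^\beta\Omega_\beta$ is uniformly bounded on a fixed small polydisc. By the maximum principle, so is $\Omega_\beta$.

By Montel's theorem we can pass to the limit in $q+r^4\varepsilon=\sum_\beta\xi^\beta\Omega_\beta$. We obtain

$$q=\sum_{\beta\subseteq D}\xi^\beta\,\Omega^\infty_\beta ,$$

where the $\Omega_\beta^\infty$ are analytic and non-negative on a real neighbourhood of $0$. Constant terms give $\Omega^\infty_\emptyset(0)=0$, hence $d\Omega^\infty_\emptyset(0)=0$. Linear terms then give $\Omega^\infty_{\{k\}}(0)=0$, hence $d\Omega^\infty_{\{k\}}(0)=0$. Finally, quadratic terms give

$$q=\tfrac12\,\xi^\top(\Omega^\infty_\emptyset)''(0)\,\xi+\sum_{\{k,l\}\subseteq D}\Omega^\infty_{\{k,l\}}(0)\,z_kz_l .$$

The Hessian is positive semidefinite, so this is a $U$-certificate. □

Since $\varepsilon_r$ is non-increasing, Theorems 3.1 and 3.2 prove Theorem 2.2(c).

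# 4 Geometric and finite convergence

Throughout this section we assume (L). We use three standard facts.

* Every polynomial which is strictly positive on $\Lambda$ belongs to $T$ [20].
* If $\mathfrak a\subseteq R$ is an ideal and $h$ vanishes at all its common zeros in $\Lambda$, then $h^{2N}+t\in\mathfrak a$ for some $N$ and some $t\in T$ (the Positivstellensatz, see [3]).
* If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $f$ vanishes wherever $g$ does, then $|f|\le C|g|^\kappa$ for some $C,\kappa>0$ (Łojasiewicz's inequality, see [3]).

### 4.1 Gluing the certificates

For each $U\in\mathcal U$ choose a basis $(g_i)$ of $G_U$. Averaging finitely many $U$-certificates for $q$, we get one whose summands include positive multiples of all $g_i^2$, of all $(g_i+g_j)^2$, and of all $z_kz_l$ with $\{k,l\}\in E_U$ disjoint from $U$. Let $\mathcal B_U$ be its list of summands. On all of $\mathbb A$ we then have

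$$q=\sum_{a\in\mathcal B_U}a+\sum_{k\in U}\ell_{U,k}\,z_k \tag{7}$$

with affine functions $\ell_{U,k}$. Let $\mathcal A_U\subset T$ consist of $\mathcal B_U$ and the $z_k$, $k\in U$. The ideal $I_U$ generated by $\mathcal A_U$ contains $q$, all $g^2$ with $g\in G_U$, and all $z_kz_l$ with $\{k,l\}\in E_U$.

At $p\in Z_U$ all members of $\mathcal A_U$ vanish. Differentiating (7) and comparing with (2) shows that

$$\ell_{U,k}(p)=\lambda_k(p)>0\qquad\text{for }p\in Z_U,\ k\in U. \tag{8}$$

At other solutions $\ell_{U,k}$ need not be positive. The next lemma will allow us to absorb these terms there.

**Lemma 4.1** *For each $U\in\mathcal U$ there is a finite set $\mathcal H_U\subset R$, without a common zero in $Z_U$, such that $hz_k\in I_{U'}$ for all $h\in\mathcal H_U$, $k\in U$ and $U'\in\mathcal U$.*

**Proof.** The polynomials $h$ with the required memberships form an ideal, and we let $\mathcal H_U$ be a finite set of generators. Fix $p\in Z_U$. By taking products, it suffices to find, for each $k\in U$ and $U'\in\mathcal U$, some $h$ with $h(p)\neq0$ and $hz_k\in I_{U'}$.

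If $k\in U'$, take $h=1$. If some $a\in\mathcal A_{U'}$ has $a(p)\ne0$, take $h=a$. Otherwise differentiate (7) for $U'$ at $p$. The squares contribute nothing, so

$$dq(p)=\sum_{j<l}N_{jl}\,(p_l\,dz_j+p_j\,dz_l)+\sum_{j\in U'}\ell_{U',j}(p)\,dz_j .$$

Since all members of $\mathcal A_{U'}$ vanish at $p$, only differentials with index in $A(p)$ occur here. By (2), the coefficient of $dz_k$ is positive. As $k\notin U'$, the list $\mathcal B_{U'}$ contains a positive multiple of some $z_kz_l$ with $p_l>0$. Take $h=z_l$. □

Let $t_1,\dots,t_\nu\in T$ be the list consisting of $q^2$ and all products

$$h^2a,\qquad U\in\mathcal U,\quad h\in\mathcal H_U,\quad a\in\mathcal A_U,$$

and put $u=t_1+\dots+t_\nu$.

**Theorem 4.1** *Under (L), there is a polynomial $s$, strictly positive on $\Lambda$, with $sq-u\in T$.*

**Proof.** By (7),

$$u=q^2+\sum_{U\in\mathcal U}\ \sum_{h\in\mathcal H_U}h^2\Big(q+\sum_{k\in U}(1-\ell_{U,k})z_k\Big).$$

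So Lemma 4.1 shows that $u$ belongs to every ideal $I_{U'}$.

We claim that for every $p\in\Lambda$ there is a polynomial identity

$$s_p\,q=\sum_{i=1}^\nu b_{p,i}\,t_i\qquad\text{with }s_p(p)>0\text{ and all }b_{p,i}(p)>0. \tag{9}$$

If $q(p)>0$, use $q^2\cdot q=\eta q^2u+(q-\eta u)q^2$ with small $\eta>0$.

If $p\in Z_U$, then (7) and (8) give $q=\sum_{a\in\mathcal A_U}c_aa$ with all $c_a(p)>0$. Write $u=\sum_{a\in\mathcal A_U}d_aa$, and choose $h\in\mathcal H_U$ with $h(p)\ne0$. For small $\eta>0$, the identity

$$h^2q=\eta h^2u+\sum_{a\in\mathcal A_U}(c_a-\eta d_a)\,h^2a$$

has the form (9). This proves the claim.

The inequalities in (9) persist on a neighbourhood of $p$. Cover $\Lambda$ by finitely many such neighbourhoods, and take a subordinate continuous partition of unity $(\chi_p)$. Then $s=\sum_p\chi_ps_p$ and all $b_i=\sum_p\chi_pb_{p,i}$ are strictly positive on $\Lambda$. They remain so when the $\chi_p$ are replaced by sufficiently close polynomials, and the identity $sq=\sum_ib_it_i$ still holds exactly. After scaling, all $b_i>1$ on $\Lambda$. Hence $sq-u=\sum_i(b_i-1)t_i\in T$. □

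**Corollary 4.1** *Under (L), $\limsup_r\varepsilon_r^{1/r}<1$.*

**Proof.** We have $sq\in T$. Scale $s$ so that $w=1-s$ satisfies $0<w<\theta$ on $\Lambda$ for some $\theta<1$. Then $sq$, $w$, $\theta-w$ and $q+1$ all lie in some $T_c$. Consequently

$$q+\theta^N=sq\sum_{j<N}w^j+(q+1)w^N+(\theta-w)\sum_{j<N}\theta^{N-1-j}w^j$$

lies in $T_{c(N+1)}$. □

### 4.2 Removing the denominator

The next proof uses $u$ as an order unit of an ideal. This device comes from Burgdorf, Scheiderer and Schweighofer [7], see also [21].

**Theorem 4.2** *Conditions (L) and (C) imply $q\in T$.*

**Proof.** Let $J=\{f\in R: Cu\pm f\in T\text{ for some }C>0\}$. If $Cu\pm f\in T$ and $|w|<\eta$ on $\Lambda$, then

$$2(\eta Cu+wf)=(\eta+w)(Cu+f)+(\eta-w)(Cu-f)\in T, \tag{10}$$

and likewise for $-w$. Hence $J$ is an ideal. It contains all $t_i$. Also, if $t,t'\in T$ and $t+t'\in J$, then $t\in J$.

We first show that $q\in J$. By Hilbert's Nullstellensatz, it suffices to find for each complex point $\zeta$ of $\mathbb A$ some $f\in R$ with $f(\zeta)\neq0$ and $fq\in J$.

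Let $\mathcal F$ consist of those $U$ for which $\zeta$ lies in the complexification of $V_U$. There is a product $h$ of real affine functions which vanishes on all $V_U$ with $U\notin\mathcal F$, but not at $\zeta$. We can write

$$q=\sum_jc_ja_j,\qquad c_j\in R,\qquad a_j\in T\cap\bigcap_{U\in\mathcal F}I_U .$$

Indeed, if $\mathcal F$ is empty, take $a_1=1$. Otherwise the real part of $\zeta$ lies in $\bigcap_{U\in\mathcal F}V_U$, and (C) applies.

Fix $a=a_j$ and consider the ideal $\mathfrak a=\{f:fa\in J\}$. It contains $q^2$. For $U\in\mathcal F$ it also contains the squares of all members of $\mathcal H_U$, because $a\in I_U$. So its common zeros in $\Lambda$ lie in the sets $Z_U$ with $U\notin\mathcal F$, where $h$ vanishes. The Positivstellensatz yields $h^{2N}a+ta\in J$ with $t\in T$. Both summands are in $T$, so $h^{2N}a\in J$. Taking $N$ large enough for all $j$, we get $h^{2N}q\in J$. Thus $q\in J$.

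Now let $Cu\pm q\in T$. Choose a small $\eta>0$ and a polynomial approximation $b$ of $1/s$ such that $b>\eta C$ and $|1-bs|<\eta$ on $\Lambda$. By Theorem 4.1 and (10),

$$q=b\,(sq-u)+(b-\eta C)\,u+\big(\eta Cu+(1-bs)q\big)\in T.\qquad\square$$

### 4.3 A geometric lower bound

An approximate certificate of degree $r$ can be extrapolated outside $\Lambda$ at the cost of a factor $C^r$. This is how infeasible points can limit the rate of convergence.

**Theorem 4.3** *If (L) holds and $\liminf_r\varepsilon_r^{1/r}=0$, then (C) holds.*

**Proof.** Along a subsequence we have

$$q+\varepsilon=\sum_\alpha z^\alpha\|h_\alpha\|^2,\qquad\varepsilon^{1/r}\to0, \tag{11}$$

with vector-valued polynomials $h_\alpha$ of degree at most $r$. Call a quantity *negligible* if the $r$-th root of its norm tends to zero. This property survives taking fixed positive powers and multiplying by $C^r$.

By Bernstein's inequality, a polynomial of degree $r$ bounded by one on a fixed cube has coefficients of size at most $C^r$. The same holds for vector-valued polynomials, by taking scalar products. By (11), the $h_\alpha$ are uniformly bounded on a cube in the relative interior of $\Lambda$. So they and their first two derivatives are $O(C^r)$ on every bounded subset of $\mathbb A$.

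*Step 1: information on $Z_U$.* Fix $U\in\mathcal U$ and put $D=A_U\setminus U$. Let $W_U$ be the space of directions of $\mathbb A$ annihilated by the linear parts of all $g\in G_U$. These directions are parallel to $\mathbb A_U$. We claim that the following holds at every point of $V_U$, for all $\alpha$ disjoint from $U$:

(i) $h_\alpha$ is negligible if $|\alpha\cap D|\le1$, or if $\alpha\cap D$ is a pair outside $E_U$;

(ii) $\partial_\xi h_\alpha$ is negligible if $\alpha\cap D=\emptyset$ and $\xi\in W_U$.

By the coefficient bound, it suffices to prove this uniformly for $y$ in a compact cube in the relative interior of $Z_U$, of full dimension in $V_U$. On this cube the coordinates outside $A_U$ are bounded away from zero.

Restrict (11) to $\mathbb A_U$ and expand at $y$, where $q$ and its differential along $\mathbb A_U$ vanish. The constant terms show that $h_\alpha(y)$ is negligible if $\alpha\cap D=\emptyset$. The linear terms then show that

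$$\sum_{k\in D}\Big(\sum_{\alpha\cap A_U=\{k\}}y^{\alpha\setminus\{k\}}\|h_\alpha(y)\|^2\Big)dz_k$$

is negligible. The $dz_k$ are independent and the summands are non-negative. So $h_\alpha(y)$ is negligible also if $|\alpha\cap D|=1$.

Therefore, up to a negligible quadratic polynomial, $q$ equals $P+\sum N_{kl}z_kz_l$ on $\mathbb A_U$, where

$$P=\sum_{\alpha\cap A_U=\emptyset}y^\alpha\,\|h_\alpha'(y)(z-y)\|^2,\qquad N_{kl}=\sum_{\alpha\cap A_U=\{k,l\}}y^{\alpha\setminus\{k,l\}}\|h_\alpha(y)\|^2\quad(k,l\in D).$$

Consider all pairs $(P,N)$ as in (5), with $P$ a sum of squares of affine functions on $\mathbb A_U$, whose residual $q-P-\sum N_{kl}z_kz_l$ has norm at most one. They form a compact semialgebraic set, since every summand is bounded on $\Lambda_U$.

Where the residual vanishes, the definitions of $E_U$ and $G_U$ force $N_{kl}=0$ for $\{k,l\}\notin E_U$, and $\xi^\top P''\xi=0$ for $\xi\in W_U$. By Łojasiewicz's inequality, these quantities are negligible for our pair. This proves (i) and (ii).

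*Step 2: expansion at a common point.* Let $p\in\bigcap_{U\in\mathcal F}V_U$, and recall that $A_U\subseteq A(p)$ for $U\in\mathcal F$. Let $j_\alpha$ be the second-order Taylor polynomial of $z^\alpha\|h_\alpha\|^2$ at $p$, and put $\gamma=\alpha\cap A(p)$. We show that $j_\alpha$ has negligible distance from $L_{\mathcal F}$.

If $\gamma$ meets $U_{\mathcal F}$, or $|\gamma|\ge3$, or $\gamma\in E_{\mathcal F}$, then $j_\alpha\in L_{\mathcal F}$.

If $\gamma$ is any other nonempty set, there is $U\in\mathcal F$ such that $\gamma$ is a singleton outside $U$ or a pair outside $E_U$. In both cases $\alpha$ is disjoint from $U$, and (i) applies. So $h_\alpha(p)$ is negligible, and hence so is $j_\alpha$.

If $\gamma=\emptyset$, then (i) and (ii) apply for all $U\in\mathcal F$. Up to a negligible error,

$$j_\alpha=p^\alpha\,\|B(z-p)\|^2,$$

where $B$ is a negligible modification of $h_\alpha'(p)$ that vanishes on $\sum_{U\in\mathcal F}W_U$. For each $U\in\mathcal F$, every component of $B(z-p)$ has the same linear part as some $g\in G_U$. Both vanish at $p$, so they coincide. Thus all components lie in $G_{\mathcal F}$, and $\|B(z-p)\|^2\in L_{\mathcal F}$.

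Since $q+\varepsilon=\sum_\alpha j_\alpha$ and $L_{\mathcal F}$ is closed, we conclude that $q\in L_{\mathcal F}$. □

Theorem 4.2 gives Theorem 2.2(a). Corollary 4.1 and Theorem 4.3 give Theorem 2.2(b).

# 5 Special classes of multi-StQPs

We begin with the case $m=1$.

**Corollary 5.1** *A copositive matrix $Y$ belongs to $\bigcup_r\mathcal K^r$ if and only if it is strictly copositive or $Q=-Y$ satisfies (L) and (C). In particular, this union is a semialgebraic set.*

**Proof.** For $m=1$, homogenization shows that $Y\in\bigcup_r\mathcal K^r$ if and only if $z^\top Yz\in T$. This holds if $Y$ is strictly copositive. Otherwise $q=z^\top Yz$, and Theorem 2.2 applies. Conditions (L) and (C) involve only finitely many index sets and spaces of bounded dimension. They are thus first-order statements about $Y$, and the Tarski–Seidenberg theorem gives the last assertion. □

For general $m$, note that (3) and the independence of the $dz_k$, $k\in A(p)$, imply

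$$dq(p)\in\operatorname{span}\{dz_k:k\in U_{\mathcal F}\}\qquad\text{for all }p\in\textstyle\bigcap_{U\in\mathcal F}V_U. \tag{12}$$

**Lemma 5.1** *Assume (L). If $q$ has a $U_{\mathcal F}$-certificate, then $q\in L_{\mathcal F}$. This is the case whenever $\bigcap_{U\in\mathcal F}V_U$ meets $\Lambda$.*

**Proof.** A $U_{\mathcal F}$-certificate restricts to a $U$-certificate for all $U\in\mathcal F$. So its terms belong to $L_{\mathcal F}$. Their sum differs from $q$ by a quadratic polynomial vanishing on $\mathbb A_{U_{\mathcal F}}$, which also belongs to $L_{\mathcal F}$.

If $p\in\Lambda$ lies in all $V_U$, $U\in\mathcal F$, then $p\in Z$, and $U(p)\subseteq U_{\mathcal F}$ by (12). Restrict a $U(p)$-certificate. □

In particular, case (b) of Theorem 2.2 cannot occur if (1) has only finitely many global solutions.

Let $Y_{\rm H}$ be the Horn matrix, the circulant with first row $(1,-1,1,1,-1)$. It is nonsingular and copositive, but is not the sum of a positive semidefinite and a non-negative matrix. Every copositive matrix of order at most four is such a sum [8].

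**Theorem 5.1**

*(a) If $\dim\Lambda\le4$, then $v_r=v^*$ for large $r$, for every $Q$.*

*(b) If $\dim\Lambda\ge5$, there is a $Q$ for which $v_r-v^*$ has exact order $r^{-4}$.*

**Proof.** For (b), let $x$ consist of five coordinates vanishing at a vertex $p$, and maximize $-x^\top Y_{\rm H}x$. Then $q=x^\top Y_{\rm H}x$ and $U(p)=\emptyset$. In an $\emptyset$-certificate all terms would vanish to second order at $p$. Setting the other coordinates in $A(p)$ to zero would decompose $Y_{\rm H}$ in the forbidden way. So (L) fails.

For (a) we verify both conditions.

*Condition (L).* Let $p\in Z_U$. On $\mathbb A_U$, use coordinates $(x,w)$ centred at $p$, where $x=(z_k)_{k\in A(p)\setminus U}$. Then $q$ is a quadratic form which is non-negative for $x\ge0$ and arbitrary $w$. Completing the square in $w$ leaves a copositive form in at most four variables. So (L) holds by [8].

*Condition (C).* Let $p\in\bigcap_{U\in\mathcal F}V_U$. By Lemma 5.1 we may assume that $p\notin\Lambda$ and $U_{\mathcal F}\notin\mathcal F$. As $p$ is not a vertex, $B=A(p)\setminus U_{\mathcal F}$ has at most three elements. On $\mathbb A_{U_{\mathcal F}}$ use coordinates $(x,w)$ centred at $p$, with $x=(z_k)_{k\in B}$. By (12), $q$ is a quadratic form in $(x,w)$.

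At a relative interior point of $Z_U$, $U\in\mathcal F$, all $w$-directions are feasible. So $q(0,\cdot)$ is positive semidefinite. Suppose $q(0,w_0)=0$. Small moves from that point along $\pm w_0$ remain in $Z$. They remain in $Z_U$, because the multipliers are affine and non-negative along the segment. Hence $w_0$ is parallel to every $V_U$, $U\in\mathcal F$. By (12) it lies in the kernel of the form $q$. We can therefore complete the square:

$$q=P+x^\top Yx,$$

where $P$ is positive semidefinite and vanishes wherever $\partial_wq=0$.

For $U\in\mathcal F$ let $\xi\ge0$ be the $x$-part of a point of $Z_U$. By (2), $Y\xi$ is positive on $B\cap U\ne\emptyset$ and zero on $B\setminus U$. So $\xi\ne0$, and the principal submatrix of $Y$ on $B\setminus U$ is singular. This submatrix has order at most two. It is copositive, by second-order optimality at the chosen point. Hence it is positive semidefinite of rank at most one.

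The sets $B\setminus U$ cover $B$, so all $Y_{kk}\ge0$. Call $\{k,l\}$ an edge if it equals some $B\setminus U$ and $Y_{kl}\neq0$. The non-negative kernel vector forces $Y_{kl}=-\sqrt{Y_{kk}Y_{ll}}$ on edges. The edges cannot form a triangle, since then $Y\xi$ would have a negative entry. So we can choose the signs in

$$g=\sum_{k\in B}\pm\sqrt{Y_{kk}}\;x_k$$

to be opposite along each edge.

Now $q=P+g^2$ on $\mathbb A_U$ for every $U\in\mathcal F$, so $P+g^2\in L_{\mathcal F}$. The difference $x^\top Yx-g^2$ involves only products $z_kz_l$ whose index pair meets every $U\in\mathcal F$. These pairs lie in $E_{\mathcal F}$. Thus $q\in L_{\mathcal F}$. □

For $m=1$, part (a) is the theorem of [15, 21] on matrices of order five. The present proof does not use the classification of the extreme copositive matrices. Part (a) also covers, for instance, all box-constrained quadratic problems in four variables.

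It remains to exhibit the geometric case.

**Theorem 5.2** *Let $m=1$, $z=(x,y_1,y_2)\in\mathbb R^5\times\mathbb R^2$, and $g=y_1+2y_2-\sum_kx_k$. The StQP with objective $-x^\top Y_{\rm H}x-g^2$ falls under case (b) of Theorem 2.2.*

**Proof.** For $a,b>0$, the vector $x=(a,a+b,b,0,0)^\top$ satisfies

$$x^\top Y_{\rm H}x=0,\qquad Y_{\rm H}x=(0,0,0,2a,2b)^\top .$$

There are feasible points with such $x$, with $y_1,y_2>0$ and $g=0$. Hence $v^*=0$ and $q=x^\top Y_{\rm H}x+g^2$.

At any solution we have $g=0$, so $x\ne0$. The multiplier vector $(2Y_{\rm H}x,0,0)$ is then nonzero, as $Y_{\rm H}$ is nonsingular. Thus every $U\in\mathcal U$ removes at least one of the five variables $x_k$, and (L) follows from [8].

The points described first lie in $Z_{\{4,5\}}$. Their affine hull contains the infeasible point

$$p=(0,0,0,0,0,2,-1)^\top .$$

Let $\mathcal F$ consist of the five cyclic shifts of $\{4,5\}$. By symmetry, $p\in\bigcap_{U\in\mathcal F}V_U$.

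Clearly $U_{\mathcal F}=\emptyset$. Any two coordinates are simultaneously positive somewhere in $\bigcup_{U\in\mathcal F}Z_U$, so $E_{\mathcal F}=\emptyset$. The cyclic shifts of $(1,1,0,0,0)$ span $\mathbb R^5$, so the sets $V_U$, $U\in\mathcal F$, affinely span the hyperplane $g=0$ of $\mathbb A$. Hence $G_{\mathcal F}\subseteq\mathbb Rg$. Therefore $L_{\mathcal F}\subseteq\mathbb Rg^2$, which does not contain $q$, and (C) fails. □
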